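# The sample complexity of learning with the Nash-Sutcliffe loss

Claude

*Autonomous unpublished manuscript*

**Abstract**: The Nash-Sutcliffe loss, one minus the Nash-Sutcliffe efficiency (NSE), is strictly consistent for a weighted mean. Tyralis and Papacharalampous (2026a) estimate this mean by minimizing the realized loss. We determine how far their method can be improved. Consider a Gaussian linear model with $n$ observations, $p$ predictors and $d\ge4$ responses, in which at least a fraction $1/\kappa$ of the variance of the centered errors lies outside their first two principal components. For large $\kappa$, large samples and small leverages, we prove that the minimax relative regret is asymptotic to $(2p+\log\kappa)\log\kappa/(8n)$, whatever the value of $d$. Ordinary least squares, followed by an explicit nonlinear correction, attains this value. Thus slightly more than $\log^2\kappa$ observations suffice to learn a climatology. By contrast, minimizing the realized loss over any model that contains the constants requires order $\kappa\log\kappa$ observations. For the extended loss, we also show that the gain disappears once truncated Gaussian distributions are admitted.

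## 1. Introduction

Predictions $z\in\mathbb R^d$ of a vector $y\in\mathbb R^d$ are often evaluated by the NSE (Nash and Sutcliffe 1970). The vector may be a time series, or the values at $d$ sites on one day. Let $P=I-\mathbf 1\mathbf 1^{\mathrm T}/d$ be the centering matrix, and define

$$L(z,y):=w(y)\|z-y\|^2,\qquad w(y):=1/(\|Py\|^2+a),\qquad a\ge0. \tag{1.1}$$

For $a=0$ this is the Nash-Sutcliffe loss $1-\mathrm{NSE}$, and for $a>0$ it is the extended Nash-Sutcliffe loss. Tyralis and Papacharalampous (2026a) prove that it elicits the Nash-Sutcliffe functional

$$T(F):=\mathbb E_F[w(y)y]/\mathbb E_F[w(y)]. \tag{1.2}$$

They introduce Nash-Sutcliffe regression, which minimizes the realized loss $\bar L=(1/n)\sum_iL(z_i,y_i)$, and advise that models evaluated by the average NSE be trained in this way. Their justification is consistency, which leaves open how many observations are needed.

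### 1.1 A motivating example: A fixed pattern with random amplitude

Suppose that $y=Ue$ plus a small disturbance of variance $1/\kappa$. Here $e$ is a centered unit vector and the amplitude is $U\sim N(M,1)$. Typical realizations have weight about $M^{-2}$. Nearly flat realizations are rare, but they add about $\sqrt\kappa\,e^{-M^2/2}$ to the expected weight.

The two contributions balance when $M^2\approx\log\kappa$, and the functional then lies halfway between the mean and zero. The realized loss reveals this only after the sample contains nearly flat realizations. A fitted Gaussian model reveals it once the variance of $U$ is known to within about $1/M^2$, which takes about $\log^2\kappa$ observations. We make this informal argument rigorous and prove that the example is asymptotically the hardest one in every dimension.

### 1.2 Problem formulation and contributions

We ask how closely any method can approach the optimal expected loss from $n$ observations. Our contributions are the following:

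(i) In Section 4.1, we construct a corrected least squares predictor and bound its regret. The bound holds for all mean vectors and does not involve $d$, which may be much larger than $n$.

(ii) In Section 4.2, we prove a lower bound for all methods that matches the upper bound, including its constant.

(iii) In Section 5.1, we prove that training with the Nash-Sutcliffe loss can require order $\kappa\log\kappa$ observations, even when the model is correctly specified.

(iv) In Section 5.2, we prove that, for the extended loss without the Gaussian assumption, the Nash-Sutcliffe climatology has the optimal order of sample complexity at fixed accuracy.

### 1.3 Manuscript structure

Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 state the results, which are discussed in Section 6 and summarized in Section 7. Appendix A contains the proofs.

## 2. Literature review

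### 2.1 Machine and statistical learning literature

Gneiting (2011) describes the functionals elicited by weighted losses, and Dimitriadis et al. (2024) connect consistent losses with consistent $M$-estimators. Hyndman and Koehler (2006) warn that relative errors can have infinite moments. Pohle et al. (2026) show that averages of relative scores can be unstable, favor the baseline and reward hedging. These works do not give minimax rates for learning.

The closest methodological work compares minimizing a target loss with fitting a distribution and optimizing afterwards. Awasthi et al. (2021) advocate the second approach for forecasting. They prove competitive bounds for it through covering numbers, with applications to squared error in Poisson and Pareto regression. Hu et al. (2022) show that it can converge faster in contextual linear optimization. Elmachtoub et al. (2023) prove its asymptotic dominance in a fixed, correctly specified, smooth model.

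Our predictor follows this known principle. What is new is the exact minimax regret, uniformly over the dimension and over nearly singular covariances, and the size of the separation. General results on smooth functionals of Gaussian parameters (Koltchinskii and Zhilova 2021) do not supply this, because they involve the dimension and smoothness norms of the functional.

### 2.2 Geosciences and environmental sciences literature

Adding a constant to the denominator goes back to Kratzert et al. (2019). Clark et al. (2021) document the sampling uncertainty of the NSE, and Lamontagne et al. (2020) reduce it with parametric models. Both studies concern the efficiency of given predictions. Tyralis and Papacharalampous (2026a; 2026b) study regression with the Nash-Sutcliffe and Kling-Gupta losses. We know of no earlier minimax bound for learning with the Nash-Sutcliffe loss.

## 3. Theoretical background

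Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathrm F}$ the Frobenius norm. The standard normal density is $\varphi$.

### 3.1 Expected loss and relative regret

Write $R_F(z)=\mathbb E_F[L(z,y)]$, $R_F^*=\min_zR_F(z)$ and $W=\mathbb E_F[w(y)]$. Expanding the square gives

$$R_F(z)=R_F^*+W\|z-T(F)\|^2. \tag{3.1}$$

We observe independent responses

$$y_i\sim F_i=N_d(Ax_i+b,\Sigma),\qquad i=1,\dots,n, \tag{3.2}$$

with fixed predictors $x_i\in\mathbb R^p$ and unknown $A$, $b$ and $\Sigma$. The design matrix $X$, with rows $(x_i^{\mathrm T},1)$, has rank $p+1<n$. Let $\Pi$ be the orthogonal projection onto its column space. The leverages $h_i=\Pi_{ii}$ are positive and sum to $p+1$. Put $\nu=n-p-1$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma=P\Sigma P$, and put

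$$\tau_1=a+\sum_{j\ge1}\lambda_j,\qquad \tau_3=a+\sum_{j\ge3}\lambda_j .$$

The class $\mathcal S_\kappa$ consists of the nonzero positive semidefinite matrices $\Sigma$ with $0<\tau_1\le\kappa\tau_3$. Two eigenvalues are omitted from $\tau_3$ because $\|y\|^{-2}$ is locally integrable only in dimension three or more. We write $\Lambda=\log\kappa$.

**Definition 1**: The minimax relative regret is

$$\mathcal M:=\inf_{\hat z}\ \sup_{A,\,b,\,\Sigma\in\mathcal S_\kappa}\ \frac1n\sum_{i=1}^n\left(\frac{\mathbb E[R_{F_i}(\hat z_i)]}{R_{F_i}^*}-1\right), \tag{3.3}$$

where $\hat z_1,\dots,\hat z_n$ are arbitrary measurable functions of the data.■

Each prediction is thus evaluated against a fresh response. With squared error in place of $L$, ordinary least squares (OLS) has relative regret $(p+1)/n$ for every $\Sigma$.

### 3.2 A mixture representation

We use the classical Laplace transform method for ratios of quadratic forms (see Magnus 1986). Let $F=N_d(m,\Sigma)$ and $t\ge0$. Let $J_t$ be the positive semidefinite square root of $t(I+t\Gamma)^{-1}P$, and define

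$$Q_t=\|J_tm\|^2,\qquad \psi_t=ta+\log\det(I+t\Gamma)+Q_t, \tag{3.4}$$

$$\mu_t=m-\Sigma J_t^2m,\qquad \Sigma_t=\Sigma-\Sigma J_t^2\Sigma. \tag{3.5}$$

Completing the square gives

$$e^{-t(a+\|Py\|^2)/2}F(\mathrm dy)=e^{-\psi_t/2}N_d(\mu_t,\Sigma_t)(\mathrm dy).$$

The integral of the left side over $t>0$ is $2w(y)F(\mathrm dy)$. Hence $\pi(\mathrm dt)=e^{-\psi_t/2}\mathrm dt/(2W)$ is a probability measure, and

$$T=\mathbb E_\pi[\mu_t],\qquad R_F^*/W=\mathbb E_\pi\big[\operatorname{tr}\Sigma_t+\|\mu_t-T\|^2\big]. \tag{3.6}$$

Proof A.1 shows that these quantities are finite for $\Sigma\in\mathcal S_\kappa$.

### 3.3 Known inequalities

Let $g,g_1,\dots,g_\nu$ be independent standard Gaussian vectors, and put $\Delta=\nu^{-1}\sum_jg_jg_j^{\mathrm T}-I$.

(i) *Moments.* For fixed matrices $G$ and $B$, and symmetric $V$, direct calculation gives

$$\mathbb E\|G\Delta B^{\mathrm T}\|_{\mathrm F}^2\le2\|G\|_{\mathrm F}^2\|B\|_{\mathrm F}^2/\nu,\qquad \mathbb E[\operatorname{tr}(V\Delta)]^2=2\|V\|_{\mathrm F}^2/\nu. \tag{3.7}$$

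The $L^k$ norm of a Gaussian polynomial of degree at most four is at most $C_k$ times its $L^1$ norm (Janson 1997, Chapter 5).

(ii) *Concentration.* Let $\|B\|\le1$, $D=\|B\|_{\mathrm F}^2$, $\Xi=B\Delta B^{\mathrm T}$ and $s\ge1$, and fix a vector $v$. With probability at least $1-Ce^{-s}$,

$$\begin{gathered}\|\Xi\|\le C\Big(\sqrt{\tfrac{D+s}{\nu}}+\tfrac{D+s}{\nu}\Big),\qquad |\operatorname{tr}\Xi|\le C\tfrac{D+s}{\sqrt\nu},\\ \|Bg\|^2\le3(D+s),\qquad |v^{\mathrm T}Bg|\le\sqrt{2s}\,\|v\|.\end{gathered} \tag{3.8}$$

The first bound follows from Koltchinskii and Lounici (2017), and the next two from Laurent and Massart (2000, Lemma 1). The last is the Gaussian tail bound.

(iii) *The van Trees inequality* (Gill and Levit 1995). Consider a smooth two-parameter Gaussian model with Fisher information $\operatorname{diag}(I_1,I_2)$. Give the parameters independent, smooth, compactly supported priors with finite Fisher informations $I_1^0$ and $I_2^0$. For every continuously differentiable function $f$ of the parameters and every estimator $\hat f$,

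$$\mathbb E(\hat f-f)^2\ge\sum_{j=1}^2\frac{(\mathbb E\,\partial_jf)^2}{\mathbb EI_j+I_j^0}, \tag{3.9}$$

where the expectations include the prior.

## 4. The minimax regret under the Nash-Sutcliffe loss

### 4.1 Corrected least squares

Fix a predictor value $x$, which need not belong to the design. Its leverage is $h=(x^{\mathrm T},1)(X^{\mathrm T}X)^{-1}(x^{\mathrm T},1)^{\mathrm T}$. Let $\hat m$ be the OLS prediction at $x$, and let $\hat\Sigma$ be the residual covariance with divisor $\nu$.

Substitute $\hat m$ and $\hat\Sigma$ into eqs. (3.4) and (3.5) to obtain $\hat Q_t$, $\hat\psi_t$ and $\hat\mu_t$. Almost surely, $\hat\psi_t$ increases continuously and strictly from $0$ to $\infty$. Define $\hat t$ by $\hat\psi_{\hat t}=\sqrt\nu$. The corrected least squares prediction is

$$\hat T:=\int_0^{\hat t}\hat\mu_t\,e^{-\hat\psi_t/2}\,\mathrm dt\ \Big/\int_0^{\hat t}e^{-\hat\psi_t/2}\,\mathrm dt. \tag{4.1}$$

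It requires one eigendecomposition and one-dimensional integration. It does not use $\kappa$.

**Theorem 1**: Let $\kappa\to\infty$ and $h\Lambda+\Lambda^2/\nu\to0$. Uniformly in $d$, $a$, $A$, $b$ and $\Sigma\in\mathcal S_\kappa$, with $F=N_d(Ax+b,\Sigma)$,

$$\frac{\mathbb E[R_F(\hat T)]}{R_F^*}-1\le(1+o(1))\left(\frac{h\Lambda}{4}+\frac{\Lambda^2}{8\nu}\right).\ ■ \tag{4.2}$$

The classes $\mathcal S_\kappa$ increase with $\kappa$, so well-conditioned covariances are included. The theorem is proved in Proof A.2 and rests on the following lemma (Proof A.1).

**Lemma 1**: Let $\Sigma\in\mathcal S_\kappa$ and $D_t=\sum_jt\lambda_j/(1+t\lambda_j)$. For every $m$ and every $\theta\in(0,1]$,

$$\mathbb E_\pi e^{D_t/4}\le e,\qquad \mathbb E_\pi e^{\psi_t/8}\le67\kappa,\qquad \mathbb E_\pi e^{(1-\theta)Q_t/2}\le22\sqrt\kappa/\theta.\ ■ \tag{4.3}$$

The first inequality says that the effective dimension $D_t$ is of order one at the values of $t$ that matter. This is why $d$ does not appear in Theorem 1. The third inequality determines the leading constant.

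### 4.2 A matching lower bound

**Theorem 2**: Let $d\ge4$ and $a\ge0$.

(i) Along any sequence of problems with $\kappa\to\infty$, $\Lambda\max_ih_i\to0$ and $\Lambda^2/n\to0$,

$$\mathcal M=(1+o(1))\,\frac{(2p+\log\kappa)\log\kappa}{8n}, \tag{4.4}$$

and corrected least squares attains this value.

(ii) For all $\kappa$ above an absolute constant, all $n$ and all designs, $\mathcal M\ge c\min\{1,\Lambda^2/n\}$.■

The proof is Proof A.3. The term $p\Lambda/(4n)$ is the cost of the unknown regression coefficients, and $\Lambda^2/(8n)$ is the cost of the unknown covariance. By part (ii), no sample size gives small regret for all Gaussian distributions, even with four sites and no predictors.

## 5. Training with the realized Nash-Sutcliffe loss

### 5.1 Gaussian responses

**Theorem 3**: Let $d\ge4$, $a\ge0$, $n\to\infty$ and $n=o(\kappa\log\kappa)$. There are numbers $G_n\to\infty$ and distributions $F=N_d(m,\Sigma)$, with $\Sigma\in\mathcal S_\kappa$ and $R_F^*\le1$, such that the following holds for $n$ independent observations from $F$.

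(i) The realized loss of the constant prediction $m$ tends to $0$ in probability.

(ii) Fix $\gamma\in(0,1]$. With probability tending to one, every choice of predictions $z_1,\dots,z_n$ with $\bar L\le1-\gamma$ satisfies $(1/n)\sum_iR_F(z_i)\ge G_n$.■

The proof is Proof A.4. Consider any model that contains the constants, whether linear or not. It is correctly specified here, because the functional does not depend on the predictors. By part (i), a minimizer of its realized loss has realized average NSE tending to $1$. By part (ii), its expected NSE tends to $-\infty$ in probability.

For the same distributions, under the conditions of Theorem 2(i), corrected least squares has expected loss $(1+o(1))R_F^*$. Without predictors, this separation covers the whole range $\log^2\kappa\ll n\ll\kappa\log\kappa$.

### 5.2 General responses

Let $a>0$, $p=0$ and $H\ge1$. Let $\mathcal F_H$ consist of all distributions with $\mathbb E_F\|Py\|^2\le Ha$ and $R_F^*\le1$. The constant prediction that minimizes the realized loss is the Nash-Sutcliffe climatology $\hat z_{\mathrm{NS}}=\sum_iw(y_i)y_i/\sum_iw(y_i)$.

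**Theorem 4**:

(i) For every $F\in\mathcal F_H$ and $\epsilon>0$,

$$\Pr\{R_F(\hat z_{\mathrm{NS}})>R_F^*+\epsilon\}\le8H(1+1/\epsilon)/n.$$

(ii) Let $d\ge4$, $n\to\infty$ and $n=o(H)$. Eventually, for every estimator $\hat z$, some Gaussian or truncated Gaussian $F\in\mathcal F_H$ satisfies $\Pr\{R_F(\hat z)\ge R_F^*+1/3\}\ge1/3$.■

The proof is Proof A.5. The truncation in part (ii) is the one used by Tyralis and Papacharalampous (2026a, Section 4.5). Order $H$ observations are therefore necessary and sufficient on $\mathcal F_H$, at a small fixed error and failure probability. For its Gaussian members, $\tau_1/\tau_3\le1+H$, so $n\gg\log^2H$ suffices by Theorem 1.

## 6. Discussion

### 6.1 Practical guide

(i) Predictions evaluated by the average NSE should target the Nash-Sutcliffe functional. This does not require training with the Nash-Sutcliffe loss.

(ii) When Gaussian errors are credible, including near the constant vectors, eq. (4.1) is asymptotically minimax. Its worst-case advantage is largest when a few principal components dominate the errors.

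(iii) Theorem 4 shows that the advantage comes from extrapolating the Gaussian density to nearly flat realizations. A sample of size $o(H)$ need not contain any evidence on whether this extrapolation is right.

### 6.2 Limitations

The results assume independent observations and fixed predictors, so they do not cover lagged responses used as predictors. The constant in eq. (4.4) is asymptotic in $\kappa$, and convergence to it may be slow. The lower bounds describe worst cases and make no claim about a particular dataset.

## 7. Conclusions

In the Gaussian linear model, the minimax relative regret under the Nash-Sutcliffe loss is asymptotic to $(2p+\log\kappa)\log\kappa/(8n)$ in every dimension $d\ge4$. Corrected least squares attains it. For a climatology, this reduces the required sample size from at least order $\kappa\log\kappa$ to order $\log^2\kappa$, and no method can reduce that order further. For the extended loss under a moment condition alone, the Nash-Sutcliffe climatology already has the optimal order.

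## Appendix A Proofs

**Proof A.1** (Lemma 1):

Put $f_0(t)=e^{-ta/2}\det(I+t\Gamma)^{-1/2}$. Divide the eigenvalues into three groups according to their index modulo 3, and add $a/3$ to the sum of each group. The group containing $\lambda_1$ then has sum at least $\tau_1/3$, and the other two have sums at least $\tau_3/3$. Therefore

$$f_0(t)\le(1+t\tau_1/3)^{-1/2}(1+t\tau_3/3)^{-1}.$$

Bounding the first factor by $(t\tau_1/3)^{-1/2}$ and by $(1+t\tau_3/3)^{-1/2}$, respectively, gives

$$\tau_1\int_0^\infty f_0\le10\sqrt\kappa,\qquad \tau_1\int_0^\infty f_0^{3/4}\le24\kappa. \tag{A.1}$$

In particular, $W<\infty$.

Let $r=\|Pm\|^2$. Jensen's inequality gives $1/W\le\tau_1+r$. Moreover, $Q_t\ge tr/(1+t\tau_1)\ge\frac12\min\{tr,r/\tau_1\}$, so

$$e^{-\theta Q_t/2}\le e^{-\theta tr/4}+e^{-\theta r/(4\tau_1)}.$$

For any function $0\le f\le1$, it follows that

$$\frac1W\int fe^{-\theta Q_t/2}\le\tau_1\int f+\frac4\theta+\frac{4\tau_1}{e\theta}\int f\le\frac4\theta\Big(1+\tau_1\int f\Big). \tag{A.2}$$

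Taking $f=f_0^{3/4}$ and $\theta=3/4$ proves the second inequality of eq. (4.3). Taking $f=f_0$ proves the third. Since $\|\mu_t-m\|^2\le Q_t\|\Sigma\|$, the quantities in eq. (3.6) are finite.

For the first inequality, observe that $t\psi_t'\ge D_t$ and $tD_t'\le D_t$. The integrable function $f=e^{D_t/4-\psi_t/2}$ thus satisfies $(tf)'\le(1-D_t/4)f$. Integration gives $\mathbb E_\pi[(D_t/4-1)e^{D_t/4}]\le0$. The claim follows from $e^x\le e+(x-1)e^x$.■

**Proof A.2** (Theorem 1):

Put $\varepsilon^2=h\Lambda+\Lambda^2/\nu$ and $K=\sqrt\nu$. Then $h\to0$ and $\Lambda=o(K)$. By least squares theory, we may write

$$\hat m=m+\sqrt h\,\Sigma^{1/2}g,\qquad \hat\Sigma=\Sigma^{1/2}(I+\Delta)\Sigma^{1/2},$$

with $g$ and $\Delta$ as in Section 3.3.

*Step 1: Exact perturbation formulas.* Suppressing the index $t$, define

$$B=J\Sigma^{1/2},\qquad G=\Sigma^{1/2}(I-B^{\mathrm T}B),\qquad \Xi=B\Delta B^{\mathrm T},$$

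$$v=Jm,\qquad \hat v=J\hat m=v+\sqrt h\,Bg.$$

Since $BB^{\mathrm T}=t\Gamma(I+t\Gamma)^{-1}$ and $\Sigma_t=\Sigma^{1/2}(I-B^{\mathrm T}B)\Sigma^{1/2}$, we have

$$\|B\|\le1,\qquad \|B\|_{\mathrm F}^2=D,\qquad D+Q\le\psi,\qquad \|G\|_{\mathrm F}^2\le\operatorname{tr}\Sigma_t.$$

The factorization $I+t\hat\Gamma=(I+t\Gamma)^{1/2}(I+\Xi)(I+t\Gamma)^{1/2}$ gives $\hat J^2=J(I+\Xi)^{-1}J$. Hence

$$\delta:=\hat\psi-\psi=\log\det(I+\Xi)+\hat v^{\mathrm T}(I+\Xi)^{-1}\hat v-\|v\|^2. \tag{A.3}$$

Let $u=(I+\Xi)^{-1}\hat v$. Then $\hat\mu=\hat m-\Sigma^{1/2}(I+\Delta)B^{\mathrm T}u$. Using $u=\hat v-B\Delta B^{\mathrm T}u$ in the term $\Sigma^{1/2}B^{\mathrm T}u$, we obtain

$$\hat\mu-\mu=\sqrt h\,Gg-G\Delta B^{\mathrm T}u. \tag{A.4}$$

*Step 2: A tail bound.* Define $t_-$ and $t_+$ by $\psi_{t_-}=K/2$ and $\psi_{t_+}=2K$. Fix $t\le t_+$ and suppose that $\|\Xi\|\le1/2$.

The matrix $\Xi$ is a difference of positive semidefinite matrices with traces $D+\operatorname{tr}\Xi$ and $D$. Hence $\|\Xi\|_{\mathrm F}^2\le\|\Xi\|(2D+|\operatorname{tr}\Xi|)$. Also $|\log\det(I+\Xi)|\le|\operatorname{tr}\Xi|+\|\Xi\|_{\mathrm F}^2$ and $\|(I+\Xi)^{-1}-I\|\le2\|\Xi\|$. Thus

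$$|\delta|\le2|\operatorname{tr}\Xi|+2\psi\|\Xi\|+2\big|\|\hat v\|^2-\|v\|^2\big|.$$

Because $\|\Xi\|\le1/2$, the first bound in eq. (3.8) implies $\|\Xi\|\le C\sqrt{(D+s)/\nu}$. Since $\psi\le2K$, outside an event of probability $Ce^{-s}$ we have

$$|\delta|\le C\sqrt{(1+h\psi)(D+s)}+C(h+1/K)(D+s). \tag{A.5}$$

Let $\Omega$ be the event that $\|\Xi_{t_+}\|\le1/2$ and $|\delta_{t_-}|,|\delta_{t_+}|<K/2$. For $t\le t_+$, the matrix $J_t$ is a contraction times $J_{t_+}$, so $\|\Xi_t\|\le\|\Xi_{t_+}\|$. With $s=K$, the bound on $\|\Xi\|$ in eq. (3.8) is $o(1)$, and the right side of eq. (A.5) is $o(K)$. Therefore, eventually, $\Pr(\Omega^c)\le Ce^{-K}$. On $\Omega$ we have $t_-<\hat t<t_+$.

*Step 3: Moment bounds.* For a function $\xi$ of the data and of $t$, write $\xi=O_*(r)$ if, for each fixed $k$, eventually

$$\big(\mathbb E\,\mathbb E_\pi[|\xi|^k\mathbb 1_\Omega]\big)^{1/k}\le C_kr.$$

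By the inequalities of Hölder and Jensen, such bounds can be added, multiplied and averaged over $\pi$.

Lemma 1 gives $D=O_*(1)$ and $Q\le\psi=O_*(\Lambda)$. It also gives $\pi(t>t_-)\le67\kappa e^{-K/16}$, so $\mathbb 1\{t>t_-\}=O_*(1/\nu)$.

Put $\iota=\mathbb 1\{t\le t_+\}$. For fixed $k$, eq. (A.5) eventually implies $k|\delta|\le C_k(1+h\psi)+(D+s)/8$. Integrating this tail bound gives

$$\mathbb E[\iota e^{k|\delta|}\mathbb 1_\Omega]\le C\exp\{C_k(1+h\psi)+D/8\}.$$

By Lemma 1 and Jensen's inequality, $\mathbb E_\pi e^{2C_kh\psi}\le(67\kappa)^{16C_kh}\to1$. Together with $\mathbb E_\pi e^{D/4}\le e$, the Cauchy-Schwarz inequality gives

$$\iota e^{|\delta|}=O_*(1). \tag{A.6}$$

Define $q=B^{\mathrm T}v$ and

$$\ell=2\sqrt h\,q^{\mathrm T}g-q^{\mathrm T}\Delta q. \tag{A.7}$$

Section 3.3(i) shows that $\ell=O_*(\varepsilon)$, $\|Bg\|=O_*(1)$ and $\|\hat v\|=O_*(\sqrt\Lambda)$. It also shows that $\operatorname{tr}\Xi$ and $\|\Xi\|_{\mathrm F}$ are $O_*(\nu^{-1/2})$. Inserting $(I+\Xi)^{-1}=I-\Xi+\Xi^2(I+\Xi)^{-1}$ into eq. (A.3) gives, on $\Omega$,

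$$\begin{aligned}\iota|\delta-\ell|\le{}&|\operatorname{tr}\Xi|+\|\Xi\|_{\mathrm F}^2(1+2\|\hat v\|^2)+h\|Bg\|^2\\&+\sqrt h\,\|\Xi\|_{\mathrm F}\|Bg\|(\|v\|+\|\hat v\|)=O_*(\varepsilon/\Lambda).\end{aligned}$$

Let $\rho=e^{-\delta/2}\mathbb 1\{t\le\hat t\}$. Use Taylor's formula and eq. (A.6) for $t\le t_-$, and use $\mathbb 1\{t>t_-\}=O_*(1/\nu)$ for the remaining $t$. This gives

$$\rho-1+\ell/2=O_*(\varepsilon^2+\varepsilon/\Lambda). \tag{A.8}$$

On $\Omega$ we have $\|u\|\le2\|\hat v\|$ for $t\le t_+$. Eqs. (3.7) and (A.4) therefore give

$$\rho\,\|\hat\mu-\mu\|/\sqrt{\operatorname{tr}\Sigma_t}=O_*\big(\sqrt h+\sqrt{\Lambda/\nu}\big)=O_*(\varepsilon/\sqrt\Lambda). \tag{A.9}$$

*Step 4: Linearization.* Put $S=\mathbb E_\pi\rho$, so that $S-1=O_*(\varepsilon)$. On $\Omega$, the Cauchy-Schwarz inequality gives $\pi(t\le t_-)^2\le S\,\mathbb E_\pi[\iota e^{|\delta|}]$. Thus $1/S=O_*(1)$, and hence $1/S-1=O_*(\varepsilon)$. Because $\mathbb E_\pi[\mu-T]=0$,

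$$\begin{aligned}S(\hat T-T)={}&\mathbb E_\pi[\rho(\hat\mu-\mu)]+\mathbb E_\pi[(\rho-1+\ell/2)(\mu-T)]\\&-\tfrac12\mathbb E_\pi[(\ell-\mathbb E_\pi\ell)(\mu-T)].\end{aligned}$$

Apply the Cauchy-Schwarz inequality to each term, and use eqs. (3.6), (A.8) and (A.9). On $\Omega$,

$$\sqrt{W/R_F^*}\,\|\hat T-T\|\le\tfrac12\sqrt{\operatorname{Var}_\pi\ell}+O_*(\varepsilon^2+\varepsilon/\sqrt\Lambda). \tag{A.10}$$

*Step 5: The leading constant.* Let $s$ and $t$ be independent with distribution $\pi$. By eq. (3.7),

$$\mathbb E\operatorname{Var}_\pi\ell=\mathbb E_{s,t}\big[2h\|q_t-q_s\|^2+\nu^{-1}\|q_tq_t^{\mathrm T}-q_sq_s^{\mathrm T}\|_{\mathrm F}^2\big].$$

We have $q_s^{\mathrm T}q_t=m^{\mathrm T}J_s^2\Gamma J_t^2m$. These matrices commute and are positive semidefinite, and $J_t^2$ increases with $t$. For $s\le t$, it follows that $q_s^{\mathrm T}q_t\ge\|q_s\|^2$. Consequently,

$$\|q_t-q_s\|^2\le\|q_t\|^2-\|q_s\|^2,\qquad \|q_tq_t^{\mathrm T}-q_sq_s^{\mathrm T}\|_{\mathrm F}^2\le\|q_t\|^4-\|q_s\|^4.$$

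Next, $\|q_t\|^2\le Q_t$. Lemma 1 with $\theta=1/\Lambda$ gives $\pi(\|q_t\|^2>\Lambda'+x)\le e^{-x/4}$ for $x\ge0$, where

$$\Lambda'=\frac{\Lambda+2\log(22\Lambda)}{1-1/\Lambda}=(1+o(1))\Lambda.$$

Independent copies of a nonnegative variable satisfy $\mathbb E|\xi-\xi'|=2\int_0^\infty\Pr(\xi>x)\Pr(\xi\le x)\,\mathrm dx$, and the integrand is at most $1/4$. This expectation is therefore at most $\Lambda'/2+8$ for $\xi=\|q_t\|^2$. It is at most $\Lambda'^2/2+16\Lambda'+64$ for $\xi=\|q_t\|^4$. Hence

$$\tfrac14\mathbb E\operatorname{Var}_\pi\ell\le(1+o(1))\Big(\frac{h\Lambda}4+\frac{\Lambda^2}{8\nu}\Big).$$

The remainder in eq. (A.10) has $L^2$ norm $o(\varepsilon)$ on $\Omega$. By eq. (3.1), the contribution of $\Omega$ to the relative regret satisfies eq. (4.2).

*Step 6: The complement of $\Omega$.* For $t\le\hat t$, we always have $\|\hat\mu_t-\hat m\|^2\le\hat Q_t\|\hat\Sigma\|\le K\operatorname{tr}\hat\Sigma$. Similarly, $\|T-m\|^2\le\|\Sigma\|\,\mathbb E_\pi Q\le C\Lambda\operatorname{tr}\Sigma$. Thus

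$$(\mathbb E\|\hat T-T\|^4)^{1/2}\le CK\operatorname{tr}\Sigma.$$

On the other hand, $\Sigma_t\succeq\Sigma/(1+t\lambda_1)\succeq e^{-\psi_t}\Sigma$. Eq. (3.6), Lemma 1 and Jensen's inequality give $R_F^*/W\ge(67\kappa)^{-8}\operatorname{tr}\Sigma$. By the Cauchy-Schwarz inequality, $\Omega^c$ contributes at most $C\kappa^8Ke^{-K/2}=o(1/\nu)$ to the relative regret.■

**Proof A.3** (Theorem 2):

The upper bound in part (i) follows by averaging Theorem 1 over the design, since $\sum_ih_i=p+1$ and $\nu/n\to1$. We prove the lower bounds.

*Step 1: The family.* Put $\zeta=(\kappa-2)^{-1/2}$. Multiplying responses and predictions by a constant, and $a$ by its square, preserves the problem. We may therefore assume $a\le\zeta^2$.

Choose orthonormal vectors $e_1,e_2,e_3$ orthogonal to $\mathbf 1$. With $U$ Gaussian and $\xi_2,\xi_3$ standard Gaussian, all independent, let

$$y=Ue_1+\zeta(\xi_2e_2+\xi_3e_3). \tag{A.11}$$

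If $\zeta^2\le\operatorname{Var}U\le1$, the covariance belongs to $\mathcal S_\kappa$. Since $Py=y$, we have $R_F(0)\le1$. Define

$$k(u)=\mathbb E\big[1/(u^2+a+\zeta^2(\xi_2^2+\xi_3^2))\big],\qquad k_0=\int_{\mathbb R}k(u)\,\mathrm du.$$

Then $1/(u^2+3\zeta^2)\le k(u)\le1/u^2$. Integrating first over $u$ shows that $c/\zeta\le k_0\le C/\zeta$, because $\mathbb E(\xi_2^2+\xi_3^2)^{-1/2}<\infty$.

Let $M$ be the largest root of $M^2\varphi(M)k_0=1$. Then $M^2=(1+o(1))\Lambda$. For $(\alpha,\beta)\in[-1,1]\times[0,1]$, take

$$U\sim N(\bar u,\sigma^2),\qquad \bar u=M+\alpha/M,\qquad \sigma^2=1-\beta/M^2.$$

We have $W=\mathbb Ek(U)$. By symmetry, $T=T_1e_1$, where $T_1=V/W$ and $V=\mathbb E[Uk(U)]$.

*Step 2: The functional.* We claim that, as $\kappa\to\infty$,

$$M^2W\to1+e^{-\alpha-\beta/2},\qquad MV\to1, \tag{A.12}$$

uniformly and together with the first derivatives in $(\alpha,\beta)$. Differentiation multiplies the integrands by the scores

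$$s_\alpha=\frac{u-\bar u}{M\sigma^2},\qquad s_\beta=\frac{1-(u-\bar u)^2/\sigma^2}{2M^2\sigma^2}.$$

We split the integrals into three regions.

(a) On $|u|\le M^{-2}$, the density of $U$ is $(1+o(1))\varphi(M)e^{-\alpha-\beta/2}$, while $s_\alpha\to-1$ and $s_\beta\to-1/2$. The integral of $k$ over this region is $k_0-O(M^2)=(1+o(1))k_0$. The region thus contributes the exponential term and its derivatives to $M^2W$. It contributes $o(1)$ to $MV$ and its derivatives.

(b) The region $|u-M|\le\sqrt M$ has probability $1-o(1)$. On it, $M^2k(u)\to1$, $Muk(u)\to1$ and both scores tend to $0$. It contributes the two constant terms.

(c) The remainder has probability at most $2e^{-M/4}$. On it, $k(u)\le M^4$ and $|u|k(u)\le M^2$. The scores have bounded second moments, so all its contributions vanish by the Cauchy-Schwarz inequality.

This proves eq. (A.12). Hence $T_1/M\to(1+e^{-\alpha-\beta/2})^{-1}$, again with first derivatives. By eq. (3.1), $R_F^*\le1-WT_1^2$. If also $(\alpha,\beta)\to0$, we obtain

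$$W/R_F^*\ge\frac{4-o(1)}{M^2},\qquad \partial_\alpha T_1=\Big(\frac14+o(1)\Big)M,\qquad \partial_\beta T_1=\Big(\frac18+o(1)\Big)M. \tag{A.13}$$

*Step 3: The prior.* Fix $\omega>0$ and $\gamma\in(0,1)$. Let $\beta_0$ have a fixed smooth density supported in $[0,1]$, with finite Fisher information. Let $g\sim N_n(0,I)$ be independent of it, and set

$$(\alpha_1,\dots,\alpha_n)^{\mathrm T}=\omega M\,\Pi g,\qquad \beta=\omega M^2n^{-1/2}\beta_0.$$

Give $y_j$ the distribution (A.11) with parameters $(\alpha_j,\beta)$, now allowing any real $\alpha_j$. The means are affine in $x_j$, so this is a prior on the model (3.2).

Fix $i$ and write the vector of the $\alpha_j$ as $\alpha^\perp+\alpha_i\Pi_{\cdot,i}/h_i$. Here $\alpha_i\sim N(0,\omega^2M^2h_i)$ is independent of $\alpha^\perp$. Condition on $\alpha^\perp$. The Fisher information of the sample for $(\alpha_i,\beta)$ is diagonal, with entries

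$$1/(h_iM^2\sigma^2)\qquad\text{and}\qquad n/(2M^4\sigma^4).$$

Multiplying $\varphi$ by the square of a smooth cutoff gives a compactly supported density $f_\gamma$, with finite Fisher information, such that $\varphi\ge(1-\gamma)f_\gamma$. Regret is nonnegative. At the cost of a factor $1-\gamma$, we may therefore replace the prior of $\alpha_i$ by the correspondingly scaled $f_\gamma$.

On the support of this prior, $(\alpha_i,\beta)\to0$ uniformly in $i$. The prior informations are at most $C_\gamma/(\omega^2h_iM^2)$ and $Cn/(\omega^2M^4)$. By eqs. (3.1), (3.9) and (A.13), the prior average of the relative regret at $x_i$ is at least

$$\frac{1-\gamma-o(1)}{1+C_\gamma/\omega^2}\cdot\frac4{M^2}\left(\frac{M^2}{16}h_iM^2+\frac{M^2}{64}\cdot\frac{2M^4}n\right)=\frac{1-\gamma-o(1)}{1+C_\gamma/\omega^2}\left(\frac{h_i\Lambda}4+\frac{\Lambda^2}{8n}\right).$$

The original prior is the same for every $i$, so the average of these bounds is a lower bound for $\mathcal M$. Letting $\omega\to\infty$ and then $\gamma\to0$ proves part (i).

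For part (ii), set all $\alpha_j=0$ and $\beta=\beta_0$. For large $\kappa$, eq. (A.12) gives $W/R_F^*\ge c/M^2$ and $\partial_\beta T_1\ge cM$. The one-parameter case of eq. (3.9) gives $\mathcal M\ge c/(1+n/M^4)$.■

**Proof A.4** (Theorem 3):

The assumptions imply $N:=\sqrt{\kappa\log n/n}\to\infty$. Put $\eta=\max\{N^{-1/2},1/\log n\}$, which tends to $0$. Let $M$ now be the largest root of $M\varphi(M)\sqrt n=\eta$, so that $M^2=(1+o(1))\log n$.

Let $F$ be the distribution (A.11) with $U\sim N(M,1)$ and $a\le\zeta^2$. Its mean is $m=Me_1$. Put $r=M/\sqrt n$. Eventually, both $r$ and $\zeta$ are at most $1/M$. On $|u|\le1/M$, the density of $U$ lies between $\varphi(M)/5$ and $3\varphi(M)$.

Let $F'$ be $F$ conditioned on $\|Py\|\ge r$. The total variation distance between samples of size $n$ from $F$ and from $F'$ is at most

$$n\Pr(|U|<r)\le6nr\varphi(M)=6\eta\to0. \tag{A.14}$$

Splitting the expectation into $|U|\le1/M$, $U\ge M/2$ and the remainder gives

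$$R_{F'}(m)\le2\,\mathbb E\left[\frac{(U-M)^2+2}{\max\{U^2,r^2\}}\right]\le C\left(\frac{M^2\varphi(M)}r+\frac1{M^2}+M^3e^{-M^2/8}\right)\to0, \tag{A.15}$$

since $M^2\varphi(M)/r=\eta$. Part (i) follows from eqs. (A.14) and (A.15) and Markov's inequality.

Under $F$, the event $\{|U|\le\zeta,\ \xi_2^2+\xi_3^2\le1\}$ has probability at least $c\zeta\varphi(M)$. On it, $\|y\|^2\le2\zeta^2$ and $w(y)\ge1/(3\zeta^2)$. Hence, eventually,

$$\|z\|\ge\gamma M/8\ \Longrightarrow\ R_F(z)\ge c\gamma^2M^2\varphi(M)/\zeta\ge c\gamma^2\eta N\ge c\gamma^2\sqrt N. \tag{A.16}$$

For small predictions, we eventually have

$$\|z\|<\gamma M/8,\ \ \|y\|\ge M/2\ \Longrightarrow\ L(z,y)\ge\frac{(1-\gamma/4)^2\|y\|^2}{\|y\|^2+a}\ge1-\gamma/2. \tag{A.17}$$

With probability tending to one, at most a fraction $\gamma/6$ of the observations have $\|y_i\|<M/2$. On this event, let $f$ be the fraction of predictions with $\|z_i\|\ge\gamma M/8$. Eq. (A.17) gives $\bar L\ge1-f-\gamma/6-\gamma/2$. Thus $\bar L\le1-\gamma$ forces $f\ge\gamma/3$. Part (ii) follows from eq. (A.16), with $G_n=N^{1/4}$.■

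**Proof A.5** (Theorem 4):

For part (i), note that $w\le1/a$. Jensen's inequality gives $aW\ge1/(1+H)\ge1/(2H)$. Put

$$\bar w=\frac1n\sum_iw(y_i),\qquad \bar V=\frac1n\sum_iw(y_i)(y_i-T).$$

Chebyshev's inequality gives $\Pr(\bar w<W/2)\le4/(naW)\le8H/n$. The summands of $\bar V$ have mean zero, so $\mathbb E\|\bar V\|^2\le R_F^*/(na)$. If $\bar w\ge W/2$, the excess loss is $W\|\bar V\|^2/\bar w^2\le4\|\bar V\|^2/W$. By Markov's inequality, the last quantity exceeds $\epsilon$ with probability at most $8H/(n\epsilon)$.

For part (ii), define $\kappa$ by $H=3\kappa\log\kappa$, and rescale so that $a=\zeta^2$. Take $F$ and $F'$ from Proof A.4. Both have optimal loss at most $1$. Both have $\mathbb E\|Py\|^2=(1+o(1))M^2\le Ha$ eventually, so they belong to $\mathcal F_H$. By eq. (A.14),

$$\Pr\nolimits_F(\|\hat z\|\ge M/8)+\Pr\nolimits_{F'}(\|\hat z\|<M/8)\ge1-o(1).$$

On the first event, the excess loss under $F$ tends to infinity, by eq. (A.16) with $\gamma=1$. On the second, the excess loss under $F'$ is at least $1/2-o(1)$, by eqs. (A.15) and (A.17). Eventually, one of the two events has probability at least $1/3$.■

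## References

Awasthi P, Das A, Sen R, Suresh AT (2021) On the benefits of maximum likelihood estimation for regression and forecasting. arXiv:2106.10370.

Clark MP, Vogel RM, Lamontagne JR, et al. (2021) The abuse of popular performance metrics in hydrologic modeling. *Water Resources Research* 57.

Dimitriadis T, Fissler T, Ziegel J (2024) Characterizing M-estimators. *Biometrika* 111:339–346.

Elmachtoub AN, Lam H, Zhang H, Zhao Y (2023) Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833.

Gill RD, Levit BY (1995) Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli* 1:59–79.

Gneiting T (2011) Making and evaluating point forecasts. *Journal of the American Statistical Association* 106:746–762.

Hu Y, Kallus N, Mao X (2022) Fast rates for contextual linear optimization. *Management Science* 68:4236–4245.

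Hyndman RJ, Koehler AB (2006) Another look at measures of forecast accuracy. *International Journal of Forecasting* 22:679–688.

Janson S (1997) *Gaussian Hilbert Spaces*. Cambridge University Press.

Koltchinskii V, Lounici K (2017) Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23:110–133.

Koltchinskii V, Zhilova M (2021) Estimation of smooth functionals in normal models: Bias reduction and asymptotic efficiency. *Annals of Statistics* 49:2577–2610.

Kratzert F, Klotz D, Shalev G, Klambauer G, Hochreiter S, Nearing G (2019) Towards learning universal, regional, and local hydrological behaviors via machine learning applied to large-sample datasets. *Hydrology and Earth System Sciences* 23:5089–5110.

Lamontagne JR, Barber CA, Vogel RM (2020) Improved estimators of model performance efficiency for skewed hydrologic data. *Water Resources Research* 56.

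Laurent B, Massart P (2000) Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28:1302–1338.

Magnus JR (1986) The exact moments of a ratio of quadratic forms in normal variables. *Annales d'Économie et de Statistique* 4:95–109.

Nash JE, Sutcliffe JV (1970) River flow forecasting through conceptual models part I: A discussion of principles. *Journal of Hydrology* 10:282–290.

Pohle M-O, Resin J, Lerch S, Bracher J (2026) Average first, then normalise: Pitfalls of relative scores in forecast evaluation. arXiv:2612.07524.

Tyralis H, Papacharalampous G (2026a) Learning with the Nash-Sutcliffe loss. arXiv:2603.00968.

Tyralis H, Papacharalampous G (2026b) Kling-Gupta linear regression. arXiv:2606.09391.
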